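\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Reach}{\operatorname{Reach}}

\title{\bfseries Transversal Passivation:\\ Feedback Synthesis without Minimum Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

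\begin{document}
\maketitle

\begin{abstract}
Classical feedback passivation requires stable zero dynamics. This paper shows that the requirement disappears for transversal passivity, the manifold version of passivity introduced by Yue and Zelazo, and determines what replaces it. We treat smooth plants in relative-degree-one normal form and compact connected output manifolds of positive dimension. The feedback is smooth and static and may reserve the tangential inputs, and the storage must be strictly dissipative with compact sublevel sets. If the target has dimension at least two and a Lie rank condition holds, passivation on some domain is possible exactly when some internal state is interior to its own reachable set, with the output regarded as a control. A control Lyapunov function for the convexified zero dynamics guarantees passivation on the whole tube, for every plant, if and only if the target has Euler characteristic zero. For any target it does so after a null set is removed. For linear zero dynamics we obtain a necessary and sufficient eigenvector test and the largest possible domain, which is attained when the Euler characteristic vanishes and up to a null set otherwise. In particular, if the target lies in no hyperplane, every stabilizable linear plant of relative degree one with no zero at the origin can be passivated, however many unstable zeros it has. A case study with a sphere in $\R^m$ shows that the answer can depend on the parity of $m$.
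\end{abstract}

\section{Introduction}

We study when state feedback can make a plant passive relative to an output manifold. Yue and Zelazo~\cite{yue2026} recently introduced \emph{transversal passivity}, a state-space counterpart of the input--output framework of~\cite{montenbruck2017}, in which the supply rate sees only the normal displacement of each port from its target. They analyzed interconnections of such systems, applied the theory to federated learning and to formation control~\cite{yue2026formation}, and left the synthesis problem open. Their convergence theorems also need a separate argument, such as a conserved quantity, to keep the state in a compact set. These two issues belong together. For a plant of relative degree one it is easy to turn the squared distance to the target into a storage function, but that storage says nothing about the internal state. The substance of the synthesis problem is to obtain a storage with compact sublevel sets.

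For a point target, the answer is the theorem of Byrnes, Isidori and Willems~\cite{byrnes1991}. Under a regularity assumption, a plant is locally feedback equivalent to a passive system with a positive definite $C^2$ storage if and only if it has relative degree one and is weakly minimum phase. An unstable zero is fatal because holding the output at a point leaves no freedom to act on the internal state. On a manifold the output can still move, so the zero dynamics become a control system whose control set is the target.

This freedom is known in path following. Aguiar, Hespanha and Kokotovi\'c~\cite{aguiar2005} showed that the timing along a path can remove the performance limits caused by unstable zeros. Da\v{c}i\'c and Kokotovi\'c~\cite{dacic2006} used the path parameter to stabilize linear zero dynamics under a geometric sufficient condition. Miller and Middleton~\cite{miller2008} related the achievable error to convex hulls of the path, and~\cite{dacic2011} obtained practical path following for a class of nonlinear plants by averaging. These works concern curves, and they steer an auxiliary path parameter. Static designs include transverse feedback linearization~\cite{nielsen2008}, which leaves the tangential dynamics to be treated separately, and constructions for particular plants~\cite{consolini2010}. For point targets, coordinated passivation~\cite{larsen2003} reserves some inputs to stabilize the zero dynamics seen by the others. We use both ideas, the timing and the reserved inputs. Our aim is to find exact conditions under which a smooth static feedback exists, for targets of any positive dimension, and to find how large its domain can be.

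There are two difficulties. First, the target is not convex. The output value that best corrects the internal state can jump as that state varies, so there may be no continuous virtual control from which to backstep. Artstein's theorem~\cite{artstein1983} provides only a relaxed feedback, although it is known that an added integrator can sometimes make continuous stabilization possible~\cite{coron1991}. Second, the output may start anywhere on the target, and this brings in topology: a compact attractor whose basin has nonzero Euler characteristic must contain an equilibrium~\cite{kvalheim2022}.

The paper makes three contributions, all for plants in relative-degree-one normal form and compact connected targets of positive dimension. (i) For targets of dimension at least two, and under a Lie rank condition, we prove that passivation on some domain is equivalent to an open-loop recurrence property of the zero dynamics (Theorem~\ref{thm:local}). (ii) We prove that a control Lyapunov function for the convexified zero dynamics yields passivation on the whole tube, for every plant, if and only if the target has Euler characteristic zero (Theorem~\ref{thm:global}). In this sense the known topological obstruction is the only one. For any target the conclusion holds off a null set (Corollary~\ref{cor:almost}). The main step is a construction of smooth families of functions on the target whose critical points all lie in prescribed open sets, even when those sets jump. (iii) For linear zero dynamics we give a necessary and sufficient eigenvector test and identify the largest possible domain, attained exactly or up to a null set as in (ii) (Theorem~\ref{thm:linear}).

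Section~\ref{sec:prelim} recalls background material, and Section~\ref{sec:passivation} defines the synthesis problem. Sections~\ref{sec:local}, \ref{sec:global} and~\ref{sec:linear} prove the three theorems. Section~\ref{sec:case} works out a spherical target, and Section~\ref{sec:conclusion} lists what remains open.

\subsubsection*{Notation}
Smooth means $C^\infty$. A nonnegative continuous function is \emph{proper} on its domain if all its sublevel sets are compact. We write $\conv$ for the convex hull, $\chi$ for the Euler characteristic, and $\mathbb S^{m-1}$ for the unit sphere of $\R^m$. The derivative of a function $\psi$ along a vector field $X$ is $\dd\psi[X]$. Partial gradients are $\nabla_\eta$ and $\nabla_y$; when $y$ ranges over a submanifold, $\nabla_y$ is the gradient along it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Targets and Transversal Passivity}
Throughout, the \emph{target} $\M\subset\R^m$ is a compact connected smooth submanifold without boundary, of dimension $d\geq1$. Fix $\varrho>0$ smaller than its reach and let $\N:=\{y:\dist(y,\M)<\varrho\}$. The nearest-point projection $r:\N\to\M$ is smooth and is constant on each normal disc. Put $e(y):=y-r(y)$, and let $\mathrm P_y$ be the orthogonal projection onto the normal space at $r(y)$. Since $\nabla\frac12\|e\|^2=e$, the proper function $\Lambda$ on $\N$ defined below has a normal gradient:
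\begin{equation}\label{eq:barrier}
\Lambda:=\frac{\|e\|^2}{2(1-\|e\|^2/\varrho^2)},\qquad
\nabla\Lambda=\mu e,\qquad \mu:=(1-\|e\|^2/\varrho^2)^{-2}\geq1 .
\end{equation}

In the terminology of~\cite{yue2026}, a system with input $v$ and output $y$ is \emph{output-strictly $(\{0\},\M)$-passive} if a $C^1$ storage $V\geq0$ satisfies
\begin{equation}\label{eq:tp}
\dot V\leq\langle v,e(y)\rangle-\varepsilon\|e(y)\|^2
\end{equation}
for some $\varepsilon>0$. With the roles of the ports exchanged, a system with input $u_2\in\N$ and output $y_2$ is \emph{$(\M,\{0\})$-passive} if $\dot V_2\leq\langle e(u_2),y_2\rangle$.

We use the following standard fact twice.

\begin{lemma}[\cite{guillemin1974}]\label{lem:isotopy}
In a connected manifold of dimension at least two, any ordered tuple of distinct points can be carried to any other of the same length by a compactly supported smooth isotopy.
\end{lemma}

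\subsection{Accessibility and Relaxation}
Let $\E\subseteq\R^k$ be nonempty and open, with $k\geq1$, and let $q:\E\times\R^m\to\R^k$ be smooth. Consider the control system and its convexification
\begin{equation}\label{eq:zero}
\dot\eta=q(\eta,y),\quad y\in\M,
\qquad\text{and}\qquad
\dot\eta\in\conv q(\eta,\M).
\end{equation}
Solutions of the inclusion are called \emph{relaxed solutions}. Write $\Psi^y_t$ for the flow of $q(\cdot,y)$, and $\Reach(\eta)$ for the set of states reachable from $\eta$ by piecewise constant controls in $\M$. The \emph{Lie rank condition} holds if the fields $q(\cdot,y)$, $y\in\M$, and their iterated brackets span $\R^k$ at every point of $\E$.

\begin{lemma}[\cite{krener1974,aubin1984,agrachev2004}]\label{lem:access}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{Relaxation:} on a compact time interval, every relaxed solution is a uniform limit of solutions with the same initial state and piecewise constant controls in $\M$.
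\item[(ii)] \emph{Accessibility:} under the Lie rank condition, for every $\eta\in\E$ and $\delta>0$ there are $y_1,\dots,y_k\in\M$ and a point of $(0,\delta)^k$ at which $t\mapsto\Psi^{y_k}_{t_k}\circ\dots\circ\Psi^{y_1}_{t_1}(\eta)$ has rank $k$. The same holds in reverse time.
\end{enumerate}
\end{lemma}

\section{Transversal Passivation}\label{sec:passivation}

Consider a smooth plant in the normal form used in~\cite{byrnes1991},
\begin{equation}\label{eq:plant}
\Sigma:\quad \dot\eta=q(\eta,y),\qquad \dot y=a(\eta,y)+b(\eta,y)u,
\end{equation}
with state $x=(\eta,y)\in\E\times\R^m$, output $y$, and $b$ invertible everywhere. After a preliminary feedback we may assume $\dot y=u$. We call~\eqref{eq:zero} the \emph{zero dynamics} of $\Sigma$ relative to $\M$.

\begin{definition}[Transversal passivation]\label{def:passivation}
The plant $\Sigma$ can be \emph{passivated} on a nonempty open set $\Od\subseteq\E\times\N$ if there are a smooth feedback $u=\alpha(x)+\beta(x)v$ on $\Od$, a proper $C^1$ function $V:\Od\to\R_{\geq0}$, and $\varepsilon>0$ such that the closed loop satisfies~\eqref{eq:tp} for all $x\in\Od$ and $v\in\R^m$, with strict inequality wherever $V(x)>0$.
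\end{definition}

The matrix $\beta$ may be singular; see Remark~\ref{rem:regular}. Both sides of~\eqref{eq:tp} are affine in $v$, so their coefficients agree, and
\begin{equation}\label{eq:sigma}
\dot V=\langle v,e\rangle-\sigma(x),\qquad \sigma\geq\varepsilon\|e\|^2,
\end{equation}
where $\sigma$ is continuous and positive outside $\K:=V^{-1}(0)$. At a minimizer of $V$ we have $\sigma=0$. Hence $\K$ is nonempty and compact, $e=0$ on $\K$, and for $v=0$ every solution in $\Od$ converges to $\K$.

\subsection{A Necessary Condition}
Let $\Od_\eta$ and $\K_\eta$ be the projections of $\Od$ and $\K$ to $\E$. The first is open and the second is compact.

\begin{proposition}\label{prop:necessary}
If $\Sigma$ is passivated on $\Od$, then from every point of $\Od_\eta$ there is a relaxed solution that stays in a compact subset of $\Od_\eta$ and converges to $\K_\eta$.
\end{proposition}

\begin{proof}
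Fix $x_0\in\Od$, and let $(\eta_n,y_n)$ be the solution from $x_0$ under $v=-ne$. By~\eqref{eq:sigma}, $\dot V=-n\|e\|^2-\sigma$. The solutions therefore stay in the compact set $\{V\leq V(x_0)\}$, and $\int_0^\infty\|e(y_n)\|^2\dd t\leq V(x_0)/n$. For $\delta>0$, the function $\sigma$ is bounded away from zero on $\{\delta\leq V\leq V(x_0)\}$, so $V\leq\delta$ after a time $T_\delta$ independent of $n$.

The $\eta_n$ are uniformly Lipschitz, and a subsequence converges locally uniformly to some $\eta$. Since $\dot\eta_n=q(\eta_n,r(y_n))+O(\|e(y_n)\|)$, the limit satisfies
\[
\langle p,\eta(t_2)-\eta(t_1)\rangle\leq\int_{t_1}^{t_2}\max_{y\in\M}\langle p,q(\eta(t),y)\rangle\,\dd t
\]
for all $p\in\R^k$ and $t_1<t_2$. Thus $\eta$ is a relaxed solution. For $t\geq T_\delta$ it lies in the projection of $\{V\leq\delta\}$, and these compact sets decrease to $\K_\eta$ as $\delta\to0$.
\end{proof}

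\subsection{A Constructive Sufficient Condition}
The output can be moved along the target at any speed. A candidate storage therefore needs help from the zero dynamics only at its critical points along the target.

\begin{proposition}[Critical-point certificate]\label{prop:sufficient}
Let $\Omega\subseteq\E\times\M$ be nonempty and open, let $S:\Omega\to\R_{\geq0}$ be smooth and proper, and suppose that for some $c>0$,
\begin{equation}\label{eq:certificate}
S\geq c\ \text{ and }\ \nabla_yS=0\quad\Longrightarrow\quad\langle\nabla_\eta S,q\rangle<0 .
\end{equation}
Then $\Sigma$ can be passivated on $\Od=\{(\eta,y)\in\E\times\N:(\eta,r(y))\in\Omega\}$, with a smooth storage and any prescribed $\varepsilon>0$. For $v=0$, the distance from $y$ to $\M$ is nonincreasing.
\end{proposition}

\begin{proof}
Extend $S$ to $\Od$ by $S(\eta,y):=S(\eta,r(y))$. Then $\mathrm P_y\nabla_yS=0$. There is a smooth $\kappa:\Od\to\R_{\geq0}$ such that
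\begin{equation}\label{eq:kappa}
\langle\nabla_\eta S,q\rangle<\kappa\bigl(\|\nabla_yS\|^2+\|e\|^2\bigr)\qquad\text{wherever }S\geq c .
\end{equation}
Indeed, where the bracket vanishes the left side is negative by~\eqref{eq:certificate}. So near each point some constant works, and a partition of unity combines these constants.

Choose a smooth unbounded $\phi$ that vanishes on $(-\infty,c]$ and has $0<\phi'\leq1$ on $(c,\infty)$. Set
\begin{equation}\label{eq:feedback}
V:=\phi(S)+\Lambda,\qquad
u:=-\kappa\nabla_yS+\mu^{-1}\bigl(\mathrm P_yv-(\kappa+2\varepsilon)e\bigr).
\end{equation}
The function $V$ is proper on $\Od$. The first term of $u$ is tangential and the second is normal, so~\eqref{eq:barrier} gives
\[
\dot S=\langle\nabla_\eta S,q\rangle-\kappa\|\nabla_yS\|^2,\qquad
\dot\Lambda=\langle v,e\rangle-(\kappa+2\varepsilon)\|e\|^2 .
\]
Using $\phi'\leq1$, we obtain
\[
\dot V\leq\langle v,e\rangle-2\varepsilon\|e\|^2+\phi'(S)\Bigl(\langle\nabla_\eta S,q\rangle-\kappa\|\nabla_yS\|^2-\kappa\|e\|^2\Bigr).
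\]
By~\eqref{eq:kappa} this implies~\eqref{eq:tp}, strictly if $e\neq0$ or $S>c$. The last claim follows from the formula for $\dot\Lambda$.
\end{proof}

\subsection{Connections to Existing Results}

\begin{remark}[Reserved inputs]\label{rem:regular}
The feedback~\eqref{eq:feedback} discards the tangential part of $v$, which the supply rate does not see. For unbounded $v$ this is what makes unstable zeros admissible. If $\beta$ were invertible, the identity $\beta^\top\nabla_yV=e$ would give $\nabla_yV=0$ on the target, and $V$ would be nonincreasing along the zero dynamics for every frozen output.

The definition in~\cite{yue2026} also allows a bounded input tube $\|v\|<R$. On any such tube our feedbacks can be made invertible: replace $\mathrm P_yv$ by $v$ in~\eqref{eq:feedback}, and add $R\|\nabla_yS\|$ to the left side of~\eqref{eq:kappa}. The added term vanishes where the bracket does, and it dominates the new term $\mu^{-1}\langle\nabla_yS,v\rangle$ in $\dot S$.
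\end{remark}

A passivated plant needs no separate confinement argument in an interconnection.

\begin{corollary}[Port convergence]\label{cor:interconnection}
Let $\Sigma$ be passivated on $\Od$. Let $\Sigma_2$ be a locally Lipschitz system that is $(\M,\{0\})$-passive at all its states and all inputs in $\N$, with a proper storage $V_2$. Under $u_2=y$ and $v=-y_2$, every solution with $x(0)\in\Od$ is forward complete and bounded, and $x(t)\to\K$. In particular, $y(t)\to\M$.
\end{corollary}

\begin{proof}
The sum $V+V_2$ is proper and has derivative at most $-\sigma(x)$. The invariance principle gives the claim.
\end{proof}

\section{Local Synthesis and Self-Accessibility}\label{sec:local}

A state $\eta$ is \emph{self-accessible} if it lies in the interior of $\Reach(\eta)$. This property belongs to the theory of control sets~\cite{grasse1990,colonius2000}, from which we borrow the loop arguments below. It asks that the zero dynamics can return to a neighborhood of one state, and it involves no stability.

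\begin{theorem}[Local passivation]\label{thm:local}
Suppose that $d\geq2$ and that the Lie rank condition holds. Then $\Sigma$ can be passivated on some domain if and only if its zero dynamics have a self-accessible state.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\mathcal C\subset\Od_\eta$ be a compact neighborhood of $\K_\eta$, and let $\eta\in\mathcal C$. By Proposition~\ref{prop:necessary} and Lemma~\ref{lem:access}(i), a piecewise constant control steers $\eta$ into the interior of $\mathcal C$. Append the short arcs of Lemma~\ref{lem:access}(ii). By the implicit function theorem, some open ball in $\mathcal C$ is contained in $\Reach(\eta')$ for all $\eta'$ near $\eta$.

By compactness, there are finitely many open balls in $\mathcal C$ such that from each point of $\mathcal C$ one of them is entirely reachable. Assign to each ball one that is entirely reachable from its center. This self-map of a finite set has a periodic point, and the center of that ball is self-accessible.

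\emph{Sufficiency, Step 1: a regular loop.} Let $\eta_0$ be self-accessible. Lemma~\ref{lem:access}(ii) in reverse time gives short arcs that lead from a nearby point $\eta_1\in\Reach(\eta_0)$ to $\eta_0$, with $\eta_1$ depending on their durations with rank $k$. The composed flow is a local diffeomorphism, so the end point also depends on the durations with rank $k$ when $\eta_1$ is held fixed. Precede these arcs by a control from $\eta_0$ to $\eta_1$. We obtain $y_1,\dots,y_L\in\M$ such that
\[
G_0(t):=\Psi^{y_L}_{t_L}\circ\dots\circ\Psi^{y_1}_{t_1}(\eta_0)
\]
equals $\eta_0$ and has rank $k$ at some $t^\star\in\R_{>0}^L$. Every map that is $C^1$-close to $G_0$ has both properties at some point near $t^\star$. In particular, we may take the $y_j$ distinct.

\emph{Step 2: an embedded periodic motion.} By Lemma~\ref{lem:isotopy}, there is an embedding $\gamma:\R/\mathbb Z\to\M$ with $\gamma(\theta_j)=y_j$, where $0<\theta_1<\dots<\theta_L<1$. Let $w\geq0$ be smooth, supported in $(-1,1)$, and of integral one. For small $h>0$, consider
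\begin{equation}\label{eq:theta}
\frac{\dd\eta}{\dd\theta}=\tau(\theta)\,q(\eta,\gamma(\theta)),\qquad
\tau(\theta)=h+\sum_j\frac{t_j}{h}\,w\Bigl(\frac{\theta-\theta_j}{h}\Bigr),
\end{equation}
and let $G_h(t)$ be the value at $\theta=1$ of the solution starting from $\eta_0$ at $\theta=0$. In the variable $s=(\theta-\theta_j)/h$, the equation near $\theta_j$ has right side $(h^2+t_jw(s))\,q(\eta,\gamma(\theta_j+hs))$. Between these intervals its right side is $hq$. Smooth dependence on parameters gives $G_h\to G_0$ in $C^1$ near $t^\star$.

Fix a small $h$. By Step 1, for some $t$ the equation~\eqref{eq:theta} has a positive periodic coefficient $\bar\tau$ and a periodic solution $\bar\eta$, and $G_h$ has rank $k$ there. The rank condition shows that the linearization along $\bar\eta$, with the variation of $\tau$ as input, can reach every state in one period. Such a periodic linear system is exponentially stabilized by a smooth periodic gain $F(\theta)$~\cite{brunovsky1969}. Put $\xi=\eta-\bar\eta(\theta)$, and let $S_1(\eta,\theta)=\xi^\top Q(\theta)\xi$ be a smooth periodic strict Lyapunov function of the stabilized linear system. For small $\xi\neq0$ we have $\bar\tau+F\xi>0$ and
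\begin{equation}\label{eq:S1}
\partial_\theta S_1+(\bar\tau+F\xi)\,\langle\nabla_\eta S_1,q(\eta,\gamma(\theta))\rangle<0 .
\end{equation}

\emph{Step 3: the certificate.} In a tubular neighborhood of $\gamma$ in $\M$, let $\theta(y)$ be the parameter of the base point and $\nu(y)$ the squared geodesic distance to $\gamma$. Put $S_0:=S_1(\eta,\theta(y))+\nu(y)$. Off the curve, $S_0$ has a nonzero derivative along the normal geodesics. So $\nabla_yS_0=0$ forces $y=\gamma(\theta)$ and $\partial_\theta S_1=0$. If moreover $S_0$ is small and positive,~\eqref{eq:S1} gives $\langle\nabla_\eta S_0,q\rangle<0$. For small $\delta$, the function $S=S_0/(\delta-S_0)$ is therefore proper on $\Omega=\{S_0<\delta\}$ and satisfies~\eqref{eq:certificate} with $c=1$. Proposition~\ref{prop:sufficient} applies.
\end{proof}

\section{Global Synthesis and the Euler Characteristic}\label{sec:global}

The domain in Theorem~\ref{thm:local} is a thin neighborhood of a periodic motion. We now ask for all internal states and all, or almost all, of the target.

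\begin{definition}\label{def:clf}
A \emph{relaxed control Lyapunov function} for $\Sigma$ is a smooth proper $W:\E\to\R_{\geq0}$ such that, outside a compact subset of $\E$,
\begin{equation}\label{eq:clf}
\min_{y\in\M}\langle\nabla W(\eta),q(\eta,y)\rangle<0 .
\end{equation}
A \emph{patch} is a connected open dense subset $\U\subseteq\M$ that is diffeomorphic to the interior of a compact manifold with possibly empty boundary.
\end{definition}

Condition~\eqref{eq:clf} is Artstein's condition~\cite{artstein1983} for the convexified zero dynamics. It asks for one helpful output value at each state, with no continuity in the choice. The target itself is a patch.

\begin{theorem}[Global passivation]\label{thm:global}
For a patch $\U$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\chi(\U)=0$.
\item[(ii)] Every plant~\eqref{eq:plant} that has a relaxed control Lyapunov function can be passivated on $\E\times r^{-1}(\U)$.
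\end{enumerate}
If (i) fails, then (ii) already fails for a plant with affine $q$.
\end{theorem}

We first establish the obstruction, then the construction that shows it to be the only one.

\subsection{The Topological Obstruction}
The next lemma is an instance of a classical fixed-point argument; see~\cite{kvalheim2022} for a general treatment.

\begin{lemma}\label{lem:obstruction}
If $\Sigma$ is passivated on $\Od$, then $\chi(\Od)$ is defined. If it is nonzero, then $q(\eta,y)=0$ at some $(\eta,y)\in\Od$ with $y\in\M$.
\end{lemma}

\begin{proof}
Take $v=0$. Since $\sigma>0$ outside $\K$, the set $\{V\leq1\}$ is a compact forward invariant $C^1$ manifold with boundary. Every solution enters it, at a time that depends continuously on the initial state. It is therefore a deformation retract of $\Od$. If its Euler characteristic is nonzero, the Lefschetz theorem gives a fixed point of the time-$t$ map for each $t>0$. A limit of these points as $t\to0$ is an equilibrium. There $q=0$ and $\sigma=0$, and so $e=0$.
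\end{proof}

\subsection{Placing Critical Points}
To apply Proposition~\ref{prop:sufficient}, we add to $W$ a small function whose critical points along the target all lie where $\langle\nabla W,q\rangle<0$. For a single $\eta$ one could simply move the critical points by a diffeomorphism. The difficulty is to interpolate between different choices without creating new critical points. Interpolation is harmless if all the functions involved decrease along one vector field, and the next lemma supplies such fields. Its systems of disjoint transverse discs are a device of Wilson~\cite{wilson1966}.

\begin{lemma}\label{lem:fields}
Let $\U$ be a patch with $\chi(\U)=0$, and let $B_1,B_2,\dots$ be nonempty open subsets of $\U$. There is a continuous family $(X_s)_{s\geq0}$ of smooth vector fields on $\U$ with the following properties.
\begin{enumerate}
\item[(i)] For $s$ in a bounded interval, the fields $X_s$ coincide outside a compact set.
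\item[(ii)] Whenever $j\leq s$, there is a smooth proper $\psi:\U\to\R_{\geq0}$ with $\dd\psi[X_s]<0$ on $\U\setminus B_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $d=1$, then $\U$ is a circle, and a constant rotation field works. Let $d\geq2$, and view $\U$ as the interior of a compact manifold. A generic vector field pointing outward along the boundary has finitely many zeros, of total index $\chi(\U)=0$. Gather them in a ball and remove them by Hopf's degree theorem~\cite{milnor1965}. Let $X_0$ be the negative of the resulting field. It has no zeros, and there is a smooth proper $\psi_0\geq0$ with $\dd\psi_0[X_0]<0$ outside a compact set. Indeed, take the reciprocal of a boundary defining function, or $\psi_0=0$ if there is no boundary.

Let $X$ be a field without zeros that equals $X_0$ outside a compact set. A \emph{screen} for $X$ is a finite union of pairwise disjoint closed $(d-1)$-discs transverse to $X$, each of which is a flat disc in some chart. A screen $E$ \emph{cuts} $X$ if for every open $B\supset E$ there is a smooth proper $\psi\geq0$ with $\dd\psi[X]<0$ on $\U\setminus B$. If $E$ cuts $X$ and $g$ is a compactly supported diffeomorphism, then $g(E)$ cuts $g_*X$.

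\emph{Step 1: given a screen $E$ for $X$, some screen $E'$ disjoint from $E$ cuts $X$.} Let $C$ be a compact set outside which $\dd\psi_0[X]<0$. Choose finitely many charts $\{(z,t):\|z\|<3,\ |t|<3\}$, in each of which $X$ is a positive multiple of $\partial_t$, such that the inner boxes $\{\|z\|<1,\ |t|<1\}$ cover $C$. Treat the charts in turn. By transversality, each segment $\{z\}\times[-1,1]$ meets $E$ and the discs already placed in finitely many points. By compactness, $\{\|z\|\leq1\}$ is covered by the interiors of finitely many closed discs $D_l\subset\{\|z\|<2\}$, with heights $t_l\in(-1,1)$, such that $D_l\times\{t_l\}$ misses all those sets. A small perturbation makes the heights distinct. Let $E'$ be the union of the discs $D_l\times\{t_l\}$ over all charts.

Given an open $B\supset E'$, choose open intervals $I_l$ with $t_l\in I_l\subset(-1,1)$ and $D_l\times I_l\subset B$. Let $b_l\geq0$ be smooth and positive exactly on the interior of $D_l$. Let $w_l$ be a smooth sawtooth supported in $(-2,2)$, with $w_l'\leq0$ outside $I_l$ and $w_l'<0$ on $[-1,1]\setminus I_l$. Let $\varphi$ be the sum of the functions $b_l(z)w_l(t)$ over all charts. Then $\varphi$ has compact support, $\dd\varphi[X]\leq0$ outside $B$, and $\dd\varphi[X]<0$ on the compact set $C\setminus B$. For large $L$, the function $\psi_0+L\varphi$ plus a constant has the required properties.

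\emph{Step 2: moving the screens.} Suppose that $X_{j-1}$ has been defined, together with pairwise disjoint screens $E_i\subset B_i$, $i<j$, each of which cuts it. Let $E$ be their union, and take $E'$ from Step 1. The open set $\U\setminus E$ is dense. It is also connected, because $d\geq2$ and a path can go around the rim of each disc.

By Lemma~\ref{lem:isotopy}, a compactly supported isotopy of $\U\setminus E$ carries the centers of the discs of $E'$ into $B_j\setminus E$. Precede it by an isotopy, supported in disjoint neighborhoods of those discs, that shrinks each disc close to its center. The result is an isotopy $(g_t)_{0\leq t\leq1}$, compactly supported in $\U\setminus E$, with $g_0$ the identity and $g_1(E')\subset B_j$. Define
\[
X_{j-1+t}:=(g_t)_*X_{j-1},\qquad E_j:=g_1(E').
\]
Each $g_t$ is the identity near $E$, so the earlier screens cut $X_{j-1+t}$ for every $t$. The new screen $E_j$ is disjoint from them and cuts $X_j$. Induction on $j$ gives (i) and (ii).
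\end{proof}

\begin{proposition}[Localization of critical points]\label{prop:localization}
Let $\U$ be a patch with $\chi(\U)=0$, and let $\mathcal G\subseteq\E\times\U$ be an open set that meets every fiber $\{\eta\}\times\U$. Then there are a locally finite smooth partition of unity $(\pi_i)_{i\geq1}$ on $\E$ with compact supports, smooth proper functions $\psi_i:\U\to\R_{\geq0}$, and compact sets $C_i\subseteq\U$ such that:
\begin{enumerate}
\item[(i)] the set $\mathcal A:=\bigcup_i(\supp\pi_i\times C_i)$ is contained in $\mathcal G$;
\item[(ii)] for all positive numbers $a_i$, the function $\psi(\eta,y)=\sum_ia_i\pi_i(\eta)\psi_i(y)$ has $\nabla_y\psi\neq0$ outside $\mathcal A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:fields} to a countable basis $(B_j)$ of nonempty relatively compact open subsets of $\U$. Let $j(\eta)$ be the least $j$ with $\{\eta\}\times\overline B_j\subset\mathcal G$. This function is locally bounded, so there is a continuous $s:\E\to\R$ with $s(\eta)\geq j(\eta)$.

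Fix $\eta_0$ and put $B=B_{j(\eta_0)}$. By Lemma~\ref{lem:fields}(ii), some smooth proper $\psi\geq0$ has $\dd\psi[X_{s(\eta_0)}]<0$ outside $B$. By Lemma~\ref{lem:fields}(i) and compactness, all $\eta$ near $\eta_0$ satisfy
\[
\dd\psi[X_{s(\eta)}]<0\ \text{ on }\U\setminus B,\qquad \{\eta\}\times\overline B\subset\mathcal G .
\]
Take a partition of unity subordinate to these neighborhoods, and let $\psi_i$ and $C_i$ be the corresponding $\psi$ and $\overline B$. Then (i) holds. If $(\eta,y)\notin\mathcal A$, every index with $\pi_i(\eta)>0$ has $y\notin C_i$, and hence $\dd\psi_i[X_{s(\eta)}]<0$ at $y$. Every positive combination of these functions has a negative derivative in the same direction, which proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global} and Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(i)$\Rightarrow$(ii). Choose $c>0$ such that~\eqref{eq:clf} holds wherever $W\geq c$. On $\E\times\U$ define
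\[
\delta:=\max\{c-W,\ -\langle\nabla W,q\rangle\},\qquad \mathcal G:=\{\delta>0\}.
\]
The open set $\mathcal G$ meets every fiber because $\U$ is dense. Apply Proposition~\ref{prop:localization}. By local finiteness, $\mathcal A\cap(\supp\pi_i\times\U)$ is compact. We can therefore choose $a_i>0$ so that
\[
a_i\psi_i\bigl(\pi_i+|\langle\nabla\pi_i,q\rangle|\bigr)\leq2^{-i-1}\delta\qquad\text{on }\mathcal A .
\]
Set $S:=W+\sum_ia_i\pi_i\psi_i$. Summing over $i$ gives
\[
\max\{c-S,\ -\langle\nabla_\eta S,q\rangle\}\geq\delta/2>0\qquad\text{on }\mathcal A .
\]
All points with $\nabla_yS=0$ lie in $\mathcal A$, so~\eqref{eq:certificate} holds. The function $S$ is proper on $\E\times\U$: we have $S\geq W$, and over a compact subset of $\E$ the sum dominates a positive multiple of the minimum of finitely many $\psi_i$. Proposition~\ref{prop:sufficient} gives (ii).

(ii)$\Rightarrow$(i). Let $L$ be the direction space of the affine hull of $\M$. A compact manifold of positive dimension is not open in its affine hull, so $\dim L>d$. Hence the relative interior of $\conv\M$ contains a point $y_0\notin\M$. Take $\E=L$, and let $q(\eta,y)$ be the orthogonal projection of $y-y_0$ onto $L$. Then $W=\|\eta\|^2$ satisfies~\eqref{eq:clf} for $\eta\neq0$, while $q\neq0$ for all $y\in\M$. The set $\E\times r^{-1}(\U)$ is homotopy equivalent to $\U$. If the plant can be passivated there, Lemma~\ref{lem:obstruction} forces $\chi(\U)=0$.
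\end{proof}

\begin{corollary}\label{cor:almost}
Every plant with a relaxed control Lyapunov function can be passivated on $\E\times\N$ if and only if $\chi(\M)=0$. For any target, every such plant can be passivated on an open subset of $\E\times\N$ whose complement has measure zero.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:global} with $\U=\M$, and it covers $d=1$. For $d\geq2$, the complement of the cut locus of a point has full measure in $\M$ and is diffeomorphic to $\R^d$. Removing a subspace of codimension two leaves a patch of full measure diffeomorphic to $\mathbb S^1\times\R^{d-1}$, whose Euler characteristic is zero.
\end{proof}

The condition $\chi(\M)=0$ holds for every target of odd dimension and every compact Lie group of positive dimension. It therefore includes closed curves, tori and $\mathrm{SO}(3)$.

\section{Linear Zero Dynamics and the Largest Domain}\label{sec:linear}

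For linear zero dynamics, convexity closes the gap between Proposition~\ref{prop:necessary} and Theorem~\ref{thm:global}. Let $\E=\R^k$ and
\begin{equation}\label{eq:linear}
q(\eta,y)=A\eta+\Phi(y),
\end{equation}
where $\Phi$ is any smooth map. Let $\Rc$ be the interior of the set of initial states from which some relaxed solution is bounded on $[0,\infty)$. This set is defined by open-loop controls alone.

\begin{theorem}[Eigenvector test and largest domain]\label{thm:linear}
For zero dynamics~\eqref{eq:linear}, every domain of passivation is contained in $\Rc\times\N$, and the following are equivalent.
\begin{enumerate}
\item[(i)] $\Sigma$ can be passivated on some domain.
\item[(ii)] Whenever $p^\top A=\lambda p^\top$ with $p\in\mathbb C^k\setminus\{0\}$ and $\operatorname{Re}\lambda\geq0$, the function $p^\top\Phi$ is not constant on $\M$. If $\lambda=0$ and $p$ is real, it takes both signs on $\M$.
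\item[(iii)] $\Rc$ is nonempty, and $\Sigma$ can be passivated on $\Rc\times r^{-1}(\U)$ for every patch $\U$ with $\chi(\U)=0$.
\end{enumerate}
Under (ii), the bound $\Rc\times\N$ is thus attained if $\chi(\M)=0$, and it is attained up to a null set for every target.
\end{theorem}

\begin{proof}
The inclusion follows from Proposition~\ref{prop:necessary}, since $\Od_\eta$ is open. The patch of full measure constructed in Corollary~\ref{cor:almost} shows that (iii) implies (i) and the last sentence.

(i)$\Rightarrow$(ii). Suppose (ii) fails. If $\lambda\neq0$ and $p^\top\Phi\equiv c$ on $\M$, put $f(\eta)=|p^\top\eta+c/\lambda|^2$. If $\lambda=0$, we may take $p$ real with $p^\top\Phi\geq0$ on $\M$, and we put $f(\eta)=p^\top\eta$. In both cases $f$ is nondecreasing along relaxed solutions. Proposition~\ref{prop:necessary} gives $f\leq\max_{\K_\eta}f$ on the open set $\Od_\eta\supset\K_\eta$. But $f$ has no local maximum.

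(ii)$\Rightarrow$(iii). By Theorem~\ref{thm:global} with $\E=\Rc$, it suffices to construct a relaxed control Lyapunov function on $\Rc$. We use a convex value function, as in the stabilization of saturated linear systems~\cite{goebel2005}.

\emph{Step 1: normalization.} Let $\mathcal C=\conv\Phi(\M)$, and let $L$ be the direction space of its affine hull. The relative interior of $\mathcal C$ meets the range of $A$. Otherwise, separation would give a real $p\neq0$ with $p^\top A=0$ and $p^\top\Phi\geq0$ on $\M$, contrary to (ii). After a translation of $\eta$, the relaxed system is
\[
\dot\eta=A\eta+w,\qquad w\in\mathcal C_0,
\]
where $\mathcal C_0$ is a compact convex neighborhood of $0$ in $L$. By (ii), no left eigenvector with $\operatorname{Re}\lambda\geq0$ annihilates $L$. The Hautus test gives a linear map $F:\R^k\to L$ with $A+F$ Hurwitz.

\emph{Step 2: a proper convex function on $\Rc$.} Let $J(\eta_0)$ be the infimum of $\int_0^\infty\|\eta\|^2\dd t$ over relaxed solutions from $\eta_0$. It is convex. Weak-$*$ compactness of the controls and Fatou's lemma show that the infimum is attained and that the sublevel sets are closed. The bound $\|\dot\eta\|\leq\mathrm{const}\,(1+\|\eta\|)$ shows that they are bounded, and that every solution of finite cost tends to zero.

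We claim that $\{J<\infty\}=\Rc$. Near zero, the feedback $w=F\eta$ is admissible for all time and has finite cost. A solution of finite cost enters this neighborhood, and the same control brings nearby initial states there. Hence $\{J<\infty\}$ is open, contains zero, and lies in $\Rc$.

Conversely, let $\eta_0\in\Rc$. For some $\vartheta\in(0,1)$ there is a bounded solution $\bar\eta$ from $\eta_0/\vartheta$, with control $\bar w$. For $h>0$, define $\xi$ by
\[
\dot\xi=(A+F)\xi+h\vartheta\,\mathrm e^{-ht}\bar\eta,\qquad \xi(0)=0 .
\]
Then $\vartheta\,\mathrm e^{-ht}\bar\eta+\xi$ is a square-integrable solution from $\eta_0$, with control $\vartheta\,\mathrm e^{-ht}\bar w+F\xi$. Since $\sup_t\|\xi\|=O(h)$, we have $F\xi\in(1-\vartheta)\mathcal C_0$ for small $h$, and the control is admissible. This proves the claim. Thus $J$ is locally Lipschitz and proper on $\Rc$.

\emph{Step 3: smoothing.} Along an optimal solution from $\eta_0\in\Rc$, every subgradient $p\in\partial J(\eta_0)$ satisfies
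\[
\langle p,\eta(t)-\eta_0\rangle\leq J(\eta(t))-J(\eta_0)\leq-\int_0^t\|\eta\|^2 .
\]
Divide by $t$, and let $t\to0$ along a sequence on which the averages of the control converge. This gives one $w_0\in\mathcal C_0$ with $\langle p,A\eta_0+w_0\rangle\leq-\|\eta_0\|^2$ for all $p\in\partial J(\eta_0)$.

Fix $\delta>0$ with $\{\|\eta\|^2\leq2\delta\}\subset\Rc$. Upper semicontinuity of $\partial J$ and a partition of unity give a continuous $w:\Rc\to\mathcal C_0$ such that
\[
\langle p,A\eta+w(\eta)\rangle\leq\delta-\|\eta\|^2\qquad\text{for all }\eta\in\Rc,\ p\in\partial J(\eta).
\]
On each compact set, mollifications of $J$ converge uniformly to $J$, and their gradients satisfy this inequality up to an error that tends to zero. Take a locally finite partition of unity $(\pi_i)$ with compact supports, and put $W=\sum_i\pi_iJ_i$, where $J_i$ is a mollification of $J$ near $\supp\pi_i$. Then $\nabla W=\sum_i\pi_i\nabla J_i+\sum_i(J_i-J)\nabla\pi_i$. With each $J_i$ fine enough, we get $|W-J|\leq1$ and
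\[
\langle\nabla W,A\eta+w(\eta)\rangle\leq2\delta-\|\eta\|^2 .
\]
A linear functional has the same minimum over $\Phi(\M)$ as over its convex hull. Hence the proper function $W$ satisfies~\eqref{eq:clf} outside $\{\|\eta\|^2\leq2\delta\}$.
\end{proof}

\begin{corollary}[Linear plants]\label{cor:lti}
Consider the stabilizable square linear plants $\dot x=A_px+B_pu$, $y=C_px$, with $C_pB_p$ invertible and no invariant zero at the origin. All of them can be passivated on some domain if and only if $\M$ lies in no affine hyperplane.
\end{corollary}

\begin{proof}
If there is no internal state, use~\eqref{eq:feedback} with $S=\kappa=0$. Otherwise the plant has the form~\eqref{eq:plant},~\eqref{eq:linear} with $\Phi(y)=B_0y$. The eigenvalues of $A$ are its invariant zeros, and stabilizability means that $p^\top B_0\neq0$ for each eigenvector $p$ in Theorem~\ref{thm:linear}(ii). If $\M$ lies in no hyperplane, a nonzero linear functional is not constant on it, so the test is passed. If $\M$ lies in a hyperplane with normal $n$, the controllable plant $\dot\eta=\eta+\langle n,y\rangle$, $\dot y=u$ fails the test.
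\end{proof}

\section{Case Study: A Sphere and a Repeated Unstable Zero}\label{sec:case}

\subsection{Model and Largest Domain}
Let $\ddot z=u$ and $y=\dot z-z$ in $\R^m$, with $m\geq2$. Each channel has transfer function $(s-1)/s^2$, so classical passivation is impossible. Take $\M=\mathbb S^{m-1}$. With $\eta=-z$, the zero dynamics are
\[
\dot\eta=\eta-y .
\]
A relaxed solution is bounded exactly when $\eta(0)=\int_0^\infty\mathrm e^{-t}y(t)\,\dd t$, where $\|y(t)\|\leq1$. Hence $\Rc$ is the open unit ball, and the test of Theorem~\ref{thm:linear} is passed. An equilibrium on the target has $\|\eta\|=\|y\|=1$, so it lies outside every domain of passivation. The output must therefore keep moving, and no design based on stabilizing a point of the target can succeed.

\subsection{The Parity of the Output Dimension}
If $m$ is even, then $\chi(\mathbb S^{m-1})=0$, and the plant can be passivated on all of $\Rc\times\N$. If $m$ is odd, that set has Euler characteristic two, and Lemma~\ref{lem:obstruction} rules this out. Deleting one point of the sphere, together with its normal segment, leaves Euler characteristic one, so the lemma still applies. Deleting two points leaves the patch $\mathbb S^{m-2}\times\R$, of Euler characteristic zero, and Theorem~\ref{thm:linear} gives passivation on all that remains.

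\subsection{A Closed-Form Feedback for the Circle}
For $m=2$ the mechanism can be written explicitly. Identify $\R^2$ with $\mathbb C$, put $\zeta=\eta/r(y)$, and define for $|\zeta|<1$
\[
S=-\log(1-|\zeta|^2)+\arg(1-\zeta),\qquad
g=\operatorname{Re}\zeta-|\zeta|^2,\qquad
\omega=|1-\zeta|^2\Bigl(\frac{2}{1-|\zeta|^2}-g\Bigr).
\]
The first term of $S$ plays the role of $W$. The second, with values in $(-\pi/2,\pi/2)$, is a smooth sawtooth along the circle. Choose the input so that
\[
\dot y=\mathrm i\omega y+\mu^{-1}\mathrm P_y\bigl(v+\nabla_\eta S-e\bigr).
\]
Then $\dot\zeta=(1-\mathrm i\omega)\zeta-1-e/r(y)$, and
\[
\dot S=-\frac{2g}{1-|\zeta|^2}+\frac{\omega g}{|1-\zeta|^2}-\langle\nabla_\eta S,e\rangle
=-g^2-\langle\nabla_\eta S,e\rangle .
\]
The storage $V=S-\min S+\Lambda$ is proper on $\Rc\times\N$ and satisfies
\[
\dot V=\langle v,e\rangle-\|e\|^2-g^2 .
\]
This particular storage lacks the strictness required in Definition~\ref{def:passivation}, but the invariance principle still gives convergence for $v=0$. On an invariant set with $e=g=0$, we have $\omega=2$, and both $|\zeta|$ and $\operatorname{Re}\zeta$ are constant. Hence $\zeta=1/(1-2\mathrm i)$. Every solution in $\Rc\times\N$ therefore approaches the periodic orbit $y=\mathrm e^{2\mathrm it}$, $\eta=y/(1-2\mathrm i)$.

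\section{Conclusion}\label{sec:conclusion}
For plants in relative-degree-one normal form and compact connected targets of positive dimension, transversal passivation with a proper storage does not require minimum phase. Under the Lie rank condition, and for targets of dimension at least two, it is possible on some domain exactly when the zero dynamics have a self-accessible state. A relaxed control Lyapunov function gives passivation off a null set, and gives it on the whole tube for every plant exactly when the target has Euler characteristic zero. For linear zero dynamics that pass the eigenvector test, smooth static feedback recovers in the same sense the entire region allowed by open-loop control.

Several questions remain. For an individual nonlinear plant we have not shown that a smooth relaxed control Lyapunov function is necessary. When $\chi(\M)\neq0$, we have not classified the individual plants that can be passivated on the whole tube. Theorem~\ref{thm:local} is open for closed curves. Our feedbacks use the full state and may be unbounded near the edge of their domain, and higher relative degree and noncompact targets are not treated.

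\end{document}
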